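# Three-Variable Causal Discovery under Selection Bias: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Versteeg, Zhang and Mooij (2022) showed that, under selection bias, no causal relation follows from the conditional independences of three variables, even if one of them is known to be exogenous. We determine what follows from the whole distribution. Let $C,X,Y$ be discrete and generated by an acyclic model with arbitrary latent confounders and selection variables, and assume faithfulness for all polynomial equality constraints. Then "$X$ causes $Y$" is identifiable if and only if the graph belongs to one explicit family, the *Q-Structures*, and the numbers of states satisfy
$$|Y|<|X|\le |C|-2 .$$
So the impossibility extends to every method when, for example, the variables are binary, but it fails for a $5\times3\times2$ table. There one determinant certifies an unconfounded causal relation, without background knowledge and without any conditional independence. If there is only one selection variable, the causal effect in the unselected population is identified as well.

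## 1 Introduction

Local methods for causal discovery draw conclusions from a few variables at a time, and selection bias raises the number they need. The three-variable LCD pattern (Cooper, 1997) becomes unsound. Versteeg et al. (2022) found that no other pattern of independences among three variables can replace it (their Prop. 3). They also proved that the four-variable Y-Structures remain sound and give the causal effect within the selected subpopulation (their Prop. 4 and Cor. 5).

Independences are not the only constraints that a graph imposes. This leaves open whether the fourth variable is needed by every method or only by independence tests.

**Example 1 (Loss to follow-up).** Patients receive one of five forms of encouragement $C$, choose one of three doses $X$, and show a binary response $Y$. They are recorded only if they return for follow-up ($S=1$). Returning depends on the response and on an unmeasured trait that also affects the dose:
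$$C\to X\to Y\to S,\qquad X\leftrightarrow S. \tag{1}$$
This graph implies no conditional independence among $C,X,Y$ in the recorded data. We show that these data nevertheless reveal that $X$ causes $Y$, to an analyst who knows nothing about the graph.

**Contributions.**

- We characterize all faithful three-variable distributions from which an ancestral relation can be inferred under selection bias. Up to inessential changes, (1) is the only graph that produces them, and it does so exactly when $|Y|<|X|\le|C|-2$. The lower bound holds for every function of the distribution, with or without exogeneity knowledge. (Sec. 3.3)
- Whenever the relation is identifiable, so is its strength. With a single selection variable this is the population effect $\mathbb P(Y\mid \mathrm{do}(X))$. (Sec. 3.3)
- For the smallest table we give the test and the effect in closed form. If $C$ is exogenous, the test certifies $X\to Y$ even when cycles are allowed. (Sec. 3.4)

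**Related work.** Recent work under selection bias includes complete identification from partial ancestral graphs (Chen and Mooij, 2026) and local structure learning (Li et al., 2026). Both start from conditional independences and so give no conclusion in Example 1. Dai et al. (2025) use rank constraints in linear Gaussian models.

Graph (1) is the graph of the Verma constraint (Robins, 1986; Verma and Pearl, 1990), with its last node turned into a selection variable. The closest earlier work is Evans and Didelez (2015). They showed that marginal structure in a known discrete model can survive selection as a testable constraint and can generically identify causal effects. Our dimension counts follow their idea. Armen and Evans (2018) computed such a constraint and suggested that constraints of this kind might reveal further causal relations. Here the graph is unknown, so every competing graph must be excluded.

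Two of our tools are adapted from earlier work. Lemma 1, including the imitation of a directed edge by selection, is a version of the representation of Carey et al. (2025). Lemma 10 adapts the perturbation argument of Evans (2018).

## 2 Background

### 2.1 Causal Graphical Models with Selection

The observed variables $\mathbf V=\{C,X,Y\}$ have $k,n,m\ge2$ states, respectively. A *graph* is a directed mixed graph on $\mathbf V\cup\mathbf S$, acyclic unless stated otherwise. The set $\mathbf S$ of binary selection variables may have any finite size. We take them to be childless, since edges leaving them do not affect the set of selected distributions (Armen and Evans, 2018, Lemma 3).

A structural causal model (SCM) for $\mathcal G$ has independent exogenous variables with arbitrary state spaces. Each is read by a set of nodes that are pairwise joined by bidirected edges. Every node is a function of its parents and of the exogenous variables it reads. For cyclic graphs we use simple SCMs (Bongers et al., 2021).

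We observe $\mathbb P(\mathbf V\mid\mathbf S=1)$ and assume it is strictly positive. Let $\mathcal M(\mathcal G)\subset\mathbb R^{knm}$ be the set of positive multiples of such tables arising from SCMs for $\mathcal G$. Let $\mathcal Z(\mathcal G)$ be its Zariski closure, the common zero set of all polynomials that vanish on it. A *kernel* is a conditional probability table.

For an acyclic graph, the exogenous variables can be taken finite and of bounded size. This is Carathéodory's theorem, applied to one of them at a time (cf. Rosset et al., 2018). Hence $\mathcal Z(\mathcal G)$ is the closure of the image of a polynomial map with rational coefficients. It is defined by homogeneous polynomials with rational coefficients.

### 2.2 Faithfulness and Background Knowledge

A conditional independence is a system of quadratic equations in the table. To use other equations, we extend faithfulness to them.

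A table $P\in\mathcal M(\mathcal G)$ is *faithful* to $\mathcal G$ if every homogeneous polynomial with rational coefficients that vanishes at $P$ vanishes on $\mathcal M(\mathcal G)$. There are countably many such polynomials. So for an acyclic graph whose exogenous variables have enough states, almost every choice of parameters is faithful.

The relation $X\in\mathrm{an}(Y)$ is *identifiable at $P$* if it holds in every graph to which $P$ is faithful. These are exactly the relations that a sound method may report, whatever function of $P$ it computes.

*JCI-1 knowledge* (Mooij et al., 2020) declares some observed variables to be context variables, of which no non-context observed variable is an ancestor. Given such knowledge, only graphs that respect it are considered.

### 2.3 Sources

A *source* $K$ has an input set and an output set, and is of one of two kinds.

- $K$ is a connected component of the bidirected graph on $\mathbf S$. Then $\mathrm{in}(K)$ is the set of parents of $K$, and $\mathrm{out}(K)$ is the set of observed nodes joined to $K$ by a bidirected edge.
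- $K$ is a set of two or three observed nodes, pairwise joined by bidirected edges. Then $\mathrm{in}(K)=\emptyset$ and $\mathrm{out}(K)=K$.

We say that $K$ *feeds* the nodes in $\mathrm{out}(K)$.

**Lemma 1.** *The set $\mathcal M(\mathcal G)$ consists of the positive tables*
$$P(v)\propto\sum_{u}\ \prod_K f_K(u_K,v_{\mathrm{in}(K)})\prod_{A\in\mathbf V}p_A\big(v_A\mid v_{\mathrm{pa}(A)},(u_K)_{K\text{ feeds }A}\big), \tag{2}$$
*where the $u_K$ range over arbitrary finite sets, the $f_K\ge0$ are arbitrary functions, and the $p_A$ are arbitrary kernels.*

The proof is in Appendix A. For observed nodes $A,B$ we use the following notation.

- $A\Rightarrow B$ if $A\to B$, or if some source has $A\in\mathrm{in}(K)$ and $B\in\mathrm{out}(K)$. Here $A=B$ is allowed.
- $A\approx B$ if $A\ne B$ and some source feeds both.
- $A$ *points at* $B\neq A$ if $A\Rightarrow B$ or $A\approx B$.
- Distinct $A,B$ are *linked* if a directed edge joins them, or if both lie in $\mathrm{in}(K)\cup\mathrm{out}(K)$ for some source.

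## 3 Causal Discovery from Equality Constraints

### 3.1 Inference Rules

We use two operations on the variable $X$. A set of tables is *weight-invariant* if it is closed under $P\mapsto\gamma(x)P(c,x,y)$ for all positive $\gamma$. It is *noise-invariant* if it is closed under
$$P\mapsto TP,\qquad (TP)(c,x,y)=\sum_{x'}T(x\mid x')P(c,x',y),$$
for all kernels $T$. Both properties pass to Zariski closures. A Zariski-closed, noise-invariant set is closed under every real matrix $T$ with $T^\top\mathbf 1=\mathbf 1$, because kernels are Zariski dense among these matrices.

**Lemma 2.**

*(a) If $X$ is a parent of a selection variable, then $\mathcal Z(\mathcal G)$ is weight-invariant. If $X$ has no children, then $\mathcal Z(\mathcal G)$ is noise-invariant. Both statements also hold for cyclic graphs.*

*(b) If $\mathcal Z(\mathcal G)$ is weight-invariant and $P$ is faithful to $\mathcal G$, then $X\in\mathrm{an}(Y)$ is not identifiable at $P$. This remains so given any JCI-1 knowledge that is true in $\mathcal G$.*

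*Proof.* (a) In the first case, multiply that selection variable by a private coin with success probability proportional to $\gamma(X)$. In the second, pass $X$ through $T$. Only the mechanism of a childless node changes, so a simple SCM stays simple.

(b) Form $\mathcal G'$ by replacing each edge $X\to A$, $A\in\mathbf V$, with $X\to S_A\leftrightarrow A$, where $S_A$ is a new selection variable. In (2), the kernel of $A$ is replaced by
$$\sum_u f(u,x)\,p_A(v_A\mid u,\dots)=\gamma_A(x)\,p'_A(v_A\mid x,\dots),$$
where $\gamma_A(x)=\sum_u f(u,x)$ and $p_A'$ is a kernel. So every table in $\mathcal M(\mathcal G')$ is a reweighting of one in $\mathcal M(\mathcal G)$. Conversely, $f(u,x)=\mathbb 1\{u=x\}$ yields any kernel $p_A'$ with $\gamma_A=1$. Thus
$$\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal G')\subseteq\mathcal Z(\mathcal G),$$
and $P$ is faithful to $\mathcal G'$. In $\mathcal G'$ we have $X\notin\mathrm{an}(Y)$, and no ancestral relation between observed nodes has been added. ∎

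### 3.2 Q-Structures

A graph is a *Q-Structure on $\langle C,X,Y\rangle$* if the following hold.

1. $Y$ is the only child of $X$ in $\mathbf V\cup\mathbf S$.
2. $Y\Rightarrow X$, and $C$ points at $X$.
3. $C$ and $Y$ are not linked, and neither $X\approx Y$ nor $Y\Rightarrow Y$.

With one selection variable there are exactly three Q-Structures. They are (1) and the two graphs in which $C\leftrightarrow X$ replaces or accompanies $C\to X$. The name refers to their shape, a loop with a tail.

Let $\mathcal M_Q$ be the set of tables
$$P(c,x,y)=a(y)\,p(y\mid x)\,b(c)\,q(x\mid c,y) \tag{3}$$
with positive functions $a,b$ and positive kernels $p,q$, and let $\mathcal Z_Q$ be its Zariski closure. Write $\mathbf S_Y$ for the set of selection variables in sources that feed $Y$.

**Lemma 3.** *Every Q-Structure on $\langle C,X,Y\rangle$ has $\mathcal M(\mathcal G)=\mathcal M_Q$. The variables in $\mathbf S_Y$ have no parents, and the table of any SCM for $\mathcal G$ has the form (3) with*
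$$p(y\mid x)=\mathbb P(Y=y\mid \mathrm{do}(X=x),\mathbf S_Y=1).$$

*Proof.* The only parent of $Y$ is $X$. By conditions 1 and 3, a source that feeds $Y$ has no inputs and feeds nothing else. Summing over these sources in (2) turns $p_Y$ into a constant times the stated kernel.

Let $R(c,x,y)$ be the rest of (2). In $R$, the value $x$ occurs only as the outcome of $p_X$. The value $y$ occurs only as an input of sources, and these have $\mathrm{in}(K)=\{Y\}$ and $\mathrm{out}(K)\subseteq\{X\}$. Summing over $x$ removes $p_X$, after which these sources split off. Hence $\sum_xR=a(y)b(c)$, which gives (3).

Conversely, let (3) be given. By acyclicity, $Y\Rightarrow X$ comes from a source, to which we give $f(u,y)=a(y)\mathbb 1\{u=y\}$. Let $C$ have distribution proportional to $b$. The kernel of $X$ can read $c$, either because $C\Rightarrow X$ or because $C$ can copy its value from a source shared with $X$. Take $p_X=q$ and $p_Y=p$. ∎

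The next lemma locates the threshold, and the one after it shows that no other graph matters. They are proved in Appendices B and C.

**Lemma 4.**

*(i) If $n\le m$, the functions $a(y)p(y\mid x)$ fill a set with nonempty interior in $\mathbb R^{nm}$, and $\mathcal Z_Q$ is weight-invariant.*

*(ii) If $m<n$ and $k\le n+1$, then $\mathcal Z_Q=\mathbb R^{knm}$.*

*(iii) If $m<n\le k-2$, then $\mathcal Z_Q$ is neither weight-invariant nor noise-invariant. Moreover, a table faithful to a Q-Structure on $\langle C,X,Y\rangle$ determines the kernel $p$ in (3).*

**Lemma 5.** *If $X$ has a child and $\mathcal Z(\mathcal G)$ is not weight-invariant, then $\mathcal G$ is a Q-Structure on $\langle C,X,Y\rangle$ or on $\langle Y,X,C\rangle$.*

### 3.3 Three Variables: The Threshold

**Proposition 6 (Main result).** *Let $P$ be faithful to an acyclic graph $\mathcal G$. Then $X\in\mathrm{an}(Y)$ is identifiable at $P$ if and only if $\mathcal G$ is a Q-Structure on $\langle C,X,Y\rangle$ and*
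$$|Y|<|X|\le|C|-2. \tag{4}$$
*In that case, every acyclic graph to which $P$ is faithful is a Q-Structure on $\langle C,X,Y\rangle$. The same equivalence holds given any JCI-1 knowledge that is true in $\mathcal G$.*

*Proof.* Suppose the relation is identifiable, with or without JCI-1 knowledge. Then it holds in $\mathcal G$, so $X$ has a child. By Lemma 2(b), $\mathcal Z(\mathcal G)$ is not weight-invariant, so Lemma 5 applies. In a Q-Structure on $\langle Y,X,C\rangle$, the only child of $X$ is $C$, which is not linked to $Y$, and so $X\notin\mathrm{an}(Y)$. Hence $\mathcal G$ is a Q-Structure on $\langle C,X,Y\rangle$ and $\mathcal Z(\mathcal G)=\mathcal Z_Q$. Parts (i) and (ii) of Lemma 4 now force (4).

Conversely, let $\mathcal G$ be such a Q-Structure, assume (4), and let $P$ also be faithful to $\mathcal G'$. The same rational homogeneous polynomials vanish on both models, so $\mathcal Z(\mathcal G')=\mathcal Z_Q$. By Lemma 4(iii), this set has neither invariance. By Lemma 2(a), $X$ has a child in $\mathcal G'$, so Lemma 5 applies to $\mathcal G'$.

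Since $n\le k$, Lemma 4(i) with $C$ and $Y$ exchanged shows that a Q-Structure on $\langle Y,X,C\rangle$ has a weight-invariant closure. So $\mathcal G'$ is a Q-Structure on $\langle C,X,Y\rangle$, and it contains $X\to Y$. ∎

Applying the proposition to each ordering of the variables gives the following.

**Corollary 7 (Lower bound).** *No sound method, with or without JCI-1 knowledge, can report an ancestral relation from a faithful table on three variables in any of the following cases:*

- *two of the variables have the same number of states;*
- *every variable has at most four states;*
- *the graph that generated the data has no selection variable.*

By the last case, a three-variable method that guards against selection bias can succeed only when selection bias is actually present.

**Corollary 8 (Causal effect).** *In the identifiable case, $X$ and $Y$ are unconfounded, $Y$ is a direct cause of selection, and $P$ determines $\mathbb P(Y\mid\mathrm{do}(X),\mathbf S_Y=1)$. If there is only one selection variable, this equals $\mathbb P(Y\mid\mathrm{do}(X))$.*

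*Proof.* Combine Proposition 6 with Lemmas 3 and 4(iii). A single selection variable has $Y$ as a parent, so it is not in $\mathbf S_Y$. ∎

### 3.4 The Smallest Pattern

Let $k=5$, $n=3$ and $Y\in\{0,1\}$. View $P$ as a $5\times6$ matrix with rows $c$ and columns $(x,y)$. Its signed $5\times5$ minors form a vector in its null space, which we write as $(w(\cdot,0),-w(\cdot,1))$. Thus
$$\sum_xw(x,0)P(c,x,0)=\sum_xw(x,1)P(c,x,1)\qquad\text{for all }c. \tag{5}$$
Define the homogeneous polynomial
$$\Delta(P)=\det\big[\,w(x,0)w(x,1),\ \ w(x,0),\ \ w(x,1)\,\big]_{x=1,2,3}.$$
When no $w(x,y)$ is zero, $\Delta(P)=0$ says that the three points
$$z_x=\big(1/w(x,0),\ 1/w(x,1)\big)$$
are collinear. We say that $P$ *shows the Q-pattern* if no $w(x,y)$ is zero, the $z_x$ are distinct, and they lie on a line $\alpha_0s+\alpha_1t=1$ with $\alpha_0\alpha_1\ne0$.

The next result needs faithfulness for this one polynomial only.

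**Proposition 9 (Q-pattern).** *Let $P\in\mathcal M(\mathcal G)$ show the Q-pattern. Assume that $\Delta(P)=0$ only if $\Delta$ vanishes on $\mathcal M(\mathcal G)$.*

*(a) If $\mathcal G$ is acyclic, then it is a Q-Structure on $\langle C,X,Y\rangle$, and*
$$\mathbb P(Y=y\mid\mathrm{do}(X=x),\mathbf S_Y=1)=\frac{\alpha_y}{w(x,y)}. \tag{6}$$

*(b) If $\mathcal G$ may be cyclic and $X\notin\mathrm{an}(C)$, then $X\to Y$ is in $\mathcal G$.*

*Conversely, (3) shows the Q-pattern for almost all $a,b,p,q$.*

*Proof.* By assumption, $\Delta$ vanishes on $\mathcal Z(\mathcal G)$. Reweighting by $\gamma=(2,1,1)$ turns the three points into $2z_1,z_2,z_3$, up to a common nonzero factor. These are not collinear, so $\mathcal Z(\mathcal G)$ is not weight-invariant.

Next put $\pi_x=\alpha_1/w(x,1)$. These three numbers are distinct, and $w(x,0)=\alpha_0/(1-\pi_x)$. A nontrivial linear relation between $\mathbf 1$, $w(\cdot,0)$ and $w(\cdot,1)$ would give a nonzero polynomial of degree at most two with the three roots $\pi_x$. So these vectors form a basis of $\mathbb R^3$.

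Choose $w'$ near $w$ whose three points are not collinear. There is an invertible $T$ with $T^\top\mathbf 1=\mathbf 1$ and $T^\top w'(\cdot,y)=w(\cdot,y)$ for $y=0,1$. The table $TP$ has rank five and satisfies (5) with $w'$, so $\Delta(TP)\neq0$. Hence $\mathcal Z(\mathcal G)$ is not noise-invariant.

By Lemma 2(a), $X$ has an observed child, which proves (b). For (a), apply Lemma 5. The order $\langle Y,X,C\rangle$ is excluded by Lemma 4(i), since $3\le5$. So $P$ has the form (3) with $p$ as in Lemma 3.

The function $1/(a(y)p(y\mid x))$ solves (5). As $P$ has rank five, $w(x,y)=\kappa/(a(y)p(y\mid x))$ for some $\kappa\ne0$. The line through the $z_x$ therefore has $\alpha_y=\kappa/a(y)$, which gives (6).

The same computation shows that (3) shows the pattern whenever it has rank five and the $p(1\mid x)$ are distinct. These conditions fail only on an algebraic set of parameters, and Sec. 4 exhibits a point outside that set. ∎

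## 4 Worked Example

Let the selected distribution be proportional to this table, whose columns are labelled by $(x,y)$.

| | $(1,0)$ | $(2,0)$ | $(3,0)$ | $(1,1)$ | $(2,1)$ | $(3,1)$ |
|---|---|---|---|---|---|---|
| $c=1$ | 3 | 2 | 1 | 1 | 2 | 3 |
| $c=2$ | 6 | 2 | 1 | 2 | 2 | 3 |
| $c=3$ | 3 | 4 | 1 | 2 | 2 | 3 |
| $c=4$ | 3 | 2 | 40 | 40 | 2 | 3 |
| $c=5$ | 3 | 2 | 2 | 1 | 4 | 3 |

Divide the columns by $3,2,1,1,2,3$. The two halves of each row then have equal sums, so the table has the form (3). The first row becomes all ones, and subtracting it from the others leaves
$$(1,0,0,1,0,0),\quad(0,1,0,1,0,0),\quad39\,(0,0,1,1,0,0),\quad(0,0,1,0,1,0).$$
So the rank is five. Up to scale, the points $z_x$ are $(3,1),(2,2),(1,3)$, which lie on the line $s+t=4$.

In the selected data, the probability of $Y=1$ falls with the dose: it is $23/32,\ 1/2,\ 1/4$. Formula (6) shows that the causal effect rises: it is $1/4,\ 1/2,\ 3/4$.

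## 5 Conclusion and Discussion

For discrete acyclic models, the three-variable impossibility of Versteeg et al. (2022) extends from independence tests to all methods, with exactly one exception. The exception requires selection on the effect, confounding between the cause and selection, and $|Y|<|X|\le|C|-2$. It yields both the causal relation and its strength.

The lower bound concerns acyclic generating graphs and methods that are sound for any number of selection variables. Our faithfulness assumption is stronger than the usual one. It holds almost everywhere when hidden variables have enough states, but hidden variables with few states can create further constraints, which we have not classified. Continuous variables and the finite-sample behavior of the Q-pattern are not treated here.

## Appendix A. Proof of Lemma 1

Take an SCM with finite exogenous variables. An exogenous variable read by a selection variable is read within exactly one component $K$, and its observed readers lie in $\mathrm{out}(K)$. Let $u_K$ collect these variables. Let $f_K$ be their probability times the indicator that all nodes of $K$ equal $1$. Every other exogenous variable either is private to an observed node or belongs to a source of the second kind. This gives (2).

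Conversely, let (2) be given. A source of the second kind is realized by an exogenous variable with distribution proportional to $f_K$.

For a component $K$, attach an independent uniform guess of the pair $(u_K,v_{\mathrm{in}(K)})$ to every bidirected edge with an endpoint in $K$. Give one further private guess to a chosen node $S_0\in K$. A node of $K$ equals $1$ when all guesses it reads agree with each other and with the values of its parents. The node $S_0$ must in addition pass a coin toss with probability proportional to $f_K$ at its guess. Each node of $\mathrm{out}(K)$ reads $u_K$ from one of its edges to $K$.

Since $K$ is connected, all its nodes equal $1$ only if all guesses coincide and state $v_{\mathrm{in}(K)}$ correctly. The resulting weight is a constant times $f_K(u_K,v_{\mathrm{in}(K)})$. ∎

## Appendix B. Proof of Lemma 4

Let $\mathcal M_+$ be the set of tables $g(x,y)b(c)q(x\mid c,y)$ with arbitrary $g>0$, and let $\mathcal Z_+$ be its closure. Every positive $g$ has the form $\gamma(x)p(y\mid x)$, so $\mathcal M_+$ is exactly the set of reweightings of $\mathcal M_Q$. Hence $\mathcal Z_Q$ is weight-invariant if and only if $\mathcal Z_Q=\mathcal Z_+$.

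For $g>0$ define the subspace
$$L_g=\Big\{r\in\mathbb R^{nm}:\ \sum_x r(x,y)/g(x,y)\text{ does not depend on }y\Big\}.$$
A positive table has the form $g\,b\,q$ exactly when all its rows $P(c,\cdot,\cdot)$ lie in $L_g$.

**Part (i).** A positive $n\times m$ matrix $g$ equals $a(y)p(y\mid x)$ exactly when $g\alpha=\mathbf 1$ has a positive solution $\alpha=1/a$. This holds on a neighborhood of any positive kernel of rank $n$, and such kernels exist when $n\le m$. An open set is Zariski dense, so $\mathcal Z_Q=\mathcal Z_+$.

From now on let $m<n$, and number the states of each variable from $1$.

**A rank formula.** The dimension of each closure is the maximal rank of the differential of its parametrization. The differential of $\log P$ is
$$u(x,y)+\beta(c)+\delta q/q,\qquad u=\delta g/g,\quad\beta=\delta b/b.$$
The last term ranges over all functions with zero mean under $q(\cdot\mid c,y)$ for every $(c,y)$. So the rank is $km(n-1)+\operatorname{rank}E_q$, where
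$$E_q(u,\beta)(c,y)=\beta(c)+\sum_xq(x\mid c,y)\,u(x,y).$$
For $\mathcal M_+$ the function $u$ is arbitrary. For $\mathcal M_Q$ it ranges over
$$U_p=\Big\{u:\ \exists\,u_0\in\mathbb R^m\ \ \forall x\ \ \sum_yp(y\mid x)\big(u(x,y)-u_0(y)\big)=0\Big\},$$
which has dimension at most $n(m-1)+m$.

The rank of $E_q$ cannot drop under small changes of $q$, so lower bounds may be computed at a deterministic $q$. We use the $q$ that puts all its mass on
$$x=c\ \text{ if }c\le n,\qquad x=y\ \text{ if }c=n+1,\qquad x=y+1\ \text{ if }c\ge n+2. \tag{7}$$

**Part (ii).** Choose $p$ with its first $m$ rows linearly independent. We show that $E_q$ is onto for $k=n+1$; smaller $k$ follows by deleting rows. Given a target $h(c,y)$ and any $u_0$, put $\beta(n+1)=0$ and, for $x\le n$,
$$\beta(x)=\sum_yp(y\mid x)\big(h(x,y)-u_0(y)\big),\qquad u(x,y)=h(x,y)-\beta(x).$$
Then $u\in U_p$, and $E_q(u,\beta)$ agrees with $h$ for $c\le n$. Its entry at $(n+1,y)$ is $u(y,y)$. This equals $\sum_{y'}p(y'\mid X=y)u_0(y')$ plus terms that do not involve $u_0$. By the choice of $p$, some $u_0$ matches the last row as well.

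**Part (iii): weights.** Let $k\ge n+2$. The pair $(u,\beta)=(1,-1)$ is always in the null space of $E_q$. So for $\mathcal M_Q$,
$$\operatorname{rank}E_q\le n(m-1)+m+k-1 .$$
For $\mathcal M_+$, compute the null space at (7). The rows $c\le n$ force $u(x,y)=-\beta(x)$. Row $n+1$ forces $\beta(1)=\dots=\beta(m)=\beta(n+1)$. Each row $c\ge n+2$ forces $\beta(2)=\dots=\beta(m+1)=\beta(c)$. As $m\ge2$, these chains overlap, and the null space has dimension $n-m$.

The rank for $\mathcal M_+$ is therefore $n(m-1)+m+k$, which exceeds the bound above. Hence $\mathcal Z_Q\neq\mathcal Z_+$.

**Part (iii): noise.** The functions $1,1/t_1,\dots,1/t_m$ are linearly independent on the open probability simplex, as one sees by letting a single $t_y$ tend to zero. Since $n\ge m+1$, we can choose $p$ such that $\mathbf 1,1/p(1\mid\cdot),\dots,1/p(m\mid\cdot)$ are independent in $\mathbb R^n$. For almost every $g>0$, so are $\mathbf 1,1/g(\cdot,1),\dots,1/g(\cdot,m)$.

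For such $g$ there is an invertible $T$ with $T^\top\mathbf 1=\mathbf 1$ and $T^\top(1/g(\cdot,y))=1/p(y\mid\cdot)$ for all $y$. It maps $L_p$ onto $L_g$. The set $\mathcal Z_Q$ contains the linear space $(L_p)^k$, because it contains the positive part of that space. If $\mathcal Z_Q$ were noise-invariant, it would contain $(L_g)^k$ for almost every $g$, and hence $\mathcal M_+$ by continuity. This contradicts $\mathcal Z_Q\neq\mathcal Z_+$.

**Part (iii): uniqueness.** Normalize $a(1)=1$. The first $n+1$ rows of (3) then depend on
$$(m-1)+n(m-1)+(n+1)+(n+1)m(n-1)=(n+1)nm$$
parameters, which is also their number of entries. By (ii), the Jacobian determinant is nonzero almost everywhere. By Sard's theorem, almost every parameter is thus mapped to a regular value. The fiber over a regular value is discrete and semialgebraic, hence finite. So the first $n+1$ rows almost always leave finitely many candidates $(a',p')$.

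Let $p$ have rank $m$, as it almost always does, and write $g=ap$ and $g'=a'p'$. We claim that $L_{g'}=L_g$ implies $(a',p')=(a,p)$. For every choice of states $x_1,\dots,x_m$, the vector $g(x,y)\mathbb 1\{x=x_y\}$ lies in $L_g$. If all these vectors lie in $L_{g'}$, then $g'=\kappa g$ for a constant $\kappa$. Summing $p'$ over $y$ gives
$$\sum_yp(y\mid x)\big(\kappa a(y)/a'(y)-1\big)=0\quad\text{for all }x.$$
Hence $a'=\kappa a$, so $\kappa=1$ and $p'=p$.

Row $n+2$ ranges freely over the positive part of $L_g$. It almost always avoids the finitely many other subspaces $L_{g'}$, which have the same dimension as $L_g$. So almost every parameter is the only one that yields its table.

The tables with two representations therefore form a cone of dimension less than $\dim\mathcal Z_Q$, and this cone is semialgebraic over $\mathbb Q$. Such a set lies in a variety of the same dimension defined over $\mathbb Q$. So some rational homogeneous polynomial vanishes on the cone but not on $\mathcal M_Q$, and a faithful table lies outside the cone. ∎

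## Appendix C. Proof of Lemma 5

### C.1 A Lower Bound on the Dimension

Call a function of $v$ *admissible* if it is of one of two kinds.

1. It is constant, or depends only on $v_{\mathrm{in}(K)}$ for one source $K$.
2. It equals $\prod_{B\in D}\varphi_B$, where $D\subseteq\mathbf V$ is nonempty and connected under $\approx$. Each $\varphi_B$ depends only on $v_B$ and on those $v_A$ with $A\Rightarrow B$, and sums to zero over $v_B$.

Let $\mathcal A$ be the linear span of the admissible functions.

**Lemma 10.** $\dim\mathcal Z(\mathcal G)\ge\dim\mathcal A$.

*Proof.* Take a basis $1,\Phi_1,\dots,\Phi_r$ of admissible functions, and small reals $t_1,\dots,t_r$. In (2), let each $u_K$ contain a copy of $v_{\mathrm{in}(K)}$, enforced by an indicator in $f_K$. Then $p_B$ can read every $A\neq B$ with $A\Rightarrow B$.

For $\Phi_i$ of the first kind, multiply the corresponding $f_K$ by $1+t_i\Phi_i$.

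For $\Phi_i=\prod_{B\in D_i}\varphi_{i,B}$ of the second kind, choose a spanning tree of $D_i$ under $\approx$. For each tree edge, put a fresh uniform sign into a source that feeds both endpoints. Let $\sigma_{i,B}$ be the product of the signs on the tree edges at $B$. Choose small $t_{i,B}$ with $\prod_{B\in D_i}t_{i,B}=t_i$, and set
$$p_B=\frac1{|B|}\Big(1+\sum_{i:\,B\in D_i}t_{i,B}\,\sigma_{i,B}\,\varphi_{i,B}\Big).$$
These are kernels.

Expand (2) and average over the signs. If a term contains some but not all factors of a $\Phi_i$, then some sign occurs in it exactly once, and the term vanishes. The table is therefore proportional to a polynomial in $t$ of the form $1+\sum_it_i\Phi_i+O(|t|^2)$. Together with scaling, this is a map into $\mathcal M(\mathcal G)$ of rank $r+1$ at $t=0$. ∎

For $D\subseteq\mathbf V$, let $\Lambda_D$ be the span of the products $\prod_{B\in D}\psi_B(v_B)$ in which each $\psi_B$ sums to zero. Then $\mathbb R^{knm}=\bigoplus_D\Lambda_D$. Call an observed node a *hub* if both others point at it. We need three facts.

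**(F1)** $\mathcal A$ contains $\Lambda_D$ if $|D|\le1$ or $D$ is a linked pair. The case $|D|\le1$ is immediate. For a pair inside some $\mathrm{in}(K)$, use the first kind. If $A\Rightarrow B$, use the second kind on $\{B\}$. If $A\approx B$, use it on $\{A,B\}$.

**(F2)** If there is a hub $H$, then $\mathcal A\supseteq\Lambda_{\mathbf V}$. Use the second kind on the set consisting of $H$ and all $A\approx H$. Any other node $A$ has $A\Rightarrow H$, so its factor $\psi_A$ can be put into $\varphi_H$.

**(F3)** If a hub $H$ has both $H\approx A$ and $H\Rightarrow A$, then $\mathcal A\supseteq\Lambda_{\mathbf V\setminus\{H\}}$. In the construction of (F2), we may multiply $\varphi_A$ by any function $\chi(v_H)$, and the products $\psi_H\chi$ span all functions of $v_H$.

### C.2 Case Analysis

Assume that $X$ has a child and that $\mathcal Z(\mathcal G)$ is not weight-invariant. In particular $\mathcal Z(\mathcal G)\neq\mathbb R^{knm}$. By Lemma 2(a), $X$ is an input of no source. So $X$ has an observed child, and after exchanging $C$ and $Y$ if necessary we have $X\to Y$.

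**Step 1: there is a hub.** Suppose not. The sum (2) factorizes over the components of $\mathbf V$ under $\approx$ and over the sources that feed no node. The factors are as follows.

- There is no component of size three, since it would contain a hub.
- In a component $\{A,B\}$, each node points at the other, so the third node points at neither. The factor depends only on $v_A,v_B$.
- The factor of a component $\{B\}$ depends on $v_B$ and on at most one other node, which is linked to $B$.
- A source that feeds no node contributes a function of $v_{\mathrm{in}(K)}$, where $\mathrm{in}(K)\subseteq\{C,Y\}$.

So $\mathcal M(\mathcal G)$ lies in the log-linear model generated by the single nodes and the linked pairs. The closure of that model is irreducible, and its dimension is the sum of $\dim\Lambda_D$ over the sets $D$ in (F1). By Lemma 10, it equals $\mathcal Z(\mathcal G)$. But it is weight-invariant, a contradiction.

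**Step 2: restrictions on the hub.** A hub $H$ is linked to both other nodes. By (F1) and (F2), $\mathcal A$ contains every $\Lambda_D$ except possibly $\Lambda_{\mathbf V\setminus\{H\}}$. By Lemma 10 it cannot contain that one too. Hence (F1) and (F3) give:

$(\ast)$ The two nodes other than $H$ are not linked, and no $A$ has both $H\approx A$ and $H\Rightarrow A$.

Since $X$ and $Y$ are linked, $H$ is $X$ or $Y$.

**Step 3: $Y$ is not a hub.** Suppose it is. Then $C$ and $X$ are not linked, so by acyclicity $X$ has no parents. Every source that feeds $X$ has $\mathrm{in}(K)\subseteq\{Y\}$ and $\mathrm{out}(K)\subseteq\{X,Y\}$.

If $Y\Rightarrow X$, then by $(\ast)$ these sources feed $X$ alone. Together with $p_X$ they contribute a separate factor $g(x,y)$. Every positive $g$ is possible: give a source with input $Y$ the weight $f(u,y)=g(u,y)$, and let $X$ copy $u$.

If $Y\not\Rightarrow X$, these sources have no inputs. Write their joint weight times $p_X$ as $\pi(x)\rho(u\mid x)$, with $\rho$ a kernel. Since $X\to Y$, the sum over $u$ against $\rho$ can be absorbed into $p_Y$. Then $\pi(x)$ is a separate factor, and it can be replaced by any positive function.

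In both cases $\mathcal M(\mathcal G)$ is weight-invariant, a contradiction.

**Step 4: the hub is $X$.** Now $C$ and $Y$ both point at $X$. By $(\ast)$ they are not linked and $X\not\approx Y$. Hence $Y\Rightarrow X$.

Every source that feeds $Y$ feeds $Y$ alone and has $\mathrm{in}(K)\subseteq\{Y\}$. Together with $p_Y$, these sources contribute a separate factor depending on $(x,y)$.

If $Y\Rightarrow Y$, this factor can be any positive $g$. Take a source with input and output $Y$, and put
$$u=(x_0,y_0),\qquad f(u,y)=g(x_0,y_0)\,\mathbb 1\{y=y_0\}.$$
Let $Y$ equal $y_0$ if $x=x_0$ and some other state otherwise. Summing over $u$ gives $g(x,y)$. This would make $\mathcal M(\mathcal G)$ weight-invariant, so $Y\not\Rightarrow Y$.

Thus $\mathcal G$ is a Q-Structure on $\langle C,X,Y\rangle$, unless it also contains $X\to C$.

**Step 5: $X\to C$ is absent.** Suppose it is present. Then Step 4 applies to $C$ as well, giving $C\Rightarrow X$, $C\not\approx X$ and $C\not\Rightarrow C$. By acyclicity, $X$ has no parents.

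A source that feeds $Y$ or $C$ now has no inputs and feeds only that node. Every other source has $\mathrm{out}(K)\subseteq\{X\}$, and its input set is contained in $\{Y\}$ or in $\{C\}$. Both inputs occur among the sources that feed $X$. Summing as in Lemma 3, we find that $\mathcal M(\mathcal G)$ consists exactly of the tables
$$a(y)\,p(y\mid x)\;b(c)\,p'(c\mid x)\;q(x\mid c,y).$$

If $n\le m$, Lemma 4(i) lets us replace $a(y)p(y\mid x)$ by an arbitrary positive $g(x,y)$ without changing the closure. The closure is then weight-invariant. The case $n\le k$ is symmetric. If $n>\max(k,m)$, taking $p'$ uniform shows that $\mathcal M(\mathcal G)\supseteq\mathcal M_Q$, and Lemma 4(ii) gives $\mathcal Z(\mathcal G)=\mathbb R^{knm}$. Each case is a contradiction, which completes the proof. ∎
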